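\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{On the limits of improved estimation in a conditionally Gaussian
regression: parameter sets with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $p$-dimensional mean is estimated under quadratic loss from one observation
with conditionally Gaussian noise. The unknown covariance matrix has smallest
eigenvalue at least $\lambda_*$ and expected largest eigenvalue at most $a^*$.
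For $p\ge2$, Pchelintsev's shrinkage estimator gains an amount of order $d^{-2}$
over the observation, uniformly on any parameter set of large radius $d$. When
the covariance is known ($a^*=\lambda_*$), regularly occurring holes in the set
allow a gain that does not decay with $d$. We show that a small uncertainty in
the covariance can remove this advantage. Let a closed set fill a fraction at
least $\rho>1/2$ of every cell of a cubic grid of mesh $L$, and let
$a^*\ge\lambda_*+TL^2$, where $T=T(p,\rho)$. Then the best uniform gain on its
intersection with the ball of radius $d$ has order $d^{-2}$, and the constant is
that of the whole ball up to the factor $(1+TL^2/\lambda_*)^2$. The density
$1/2$ is sharp, and so is the order $L^2$ when $L^2\le\lambda_*$. The same bound
holds for an explicit countable set. For $p\le2$ and under the same condition on
$a^*$, the observation is an admissible estimator on each of these unbounded sets.
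\end{abstract}

\noindent{\sl Keywords}: Conditionally Gaussian regression model; Improved
estimation; Restricted parameter set; Second order minimax bound; Thick set.

\medskip
\noindent{\sl AMS subject classifications}: Primary: 62C20; Secondary: 62C15, 93B07

\section{Introduction}

Around 1980, Berkhin and Levit \cite{BeLe} and Bickel \cite{Bi} found what a bound
on a normal mean is worth. If $Y\sim\mathcal N_p(\theta,\lambda I_p)$ and
$|\theta|\le d$, then the minimax quadratic risk is
\begin{equation}\label{bickel}
p\lambda-\frac{4j_p^2\lambda^2}{d^2}+o(d^{-2}),\qquad d\to\infty .
\end{equation}
Here $|\cdot|$ is the Euclidean norm and $j_p$ is the first positive zero of the
Bessel function $J_{p/2-1}$, so that $j_p^2$ is the first Dirichlet eigenvalue of
the unit ball. Thus $Y$ can be improved by a margin that is uniform in $\theta$,
which the James--Stein estimator \cite{JS} does not achieve on $\R^p$. Many other
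restrictions have been studied, among them that of an integer mean
\cite{Ham,Kh}. Marchand and Strawderman \cite{MaSt} give a general condition
under which a restriction leaves the minimax risk unchanged: the images of the
restricted set under the invariance group should exhaust the whole parameter space.

Pchelintsev \cite{Pc1,Pc2}, motivated by regression with
Ornstein--Uhlenbeck--L\'evy noise, considered the model
\begin{equation}\label{model}
Y=\theta+\xi,\qquad Law(\xi|\mathcal G)=\mathcal N_p(0,\mathcal D(\mathcal G)).
\end{equation}
About the random matrix $\mathcal D(\mathcal G)$ one knows only a lower bound
$\lambda_*$ for the smallest eigenvalue and an upper bound $a^*$ for the mean of
the largest one. He proved that, for $p\ge2$ and $|\theta|\le d$, the estimator
\begin{equation}\label{pch}
\theta^*=\Big(1-\frac{(p-1)\lambda_*\gamma_p}{|Y|}\Big)Y,\qquad
\gamma_p=\E\frac1{d+\sqrt{a^*}\,|Z|},\quad Z\sim\mathcal N_p(0,I_p),
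\end{equation}
has risk smaller than that of $Y$ by at least
$[(p-1)\lambda_*\gamma_p]^2\sim(p-1)^2\lambda_*^2/d^2$.

His theorem is stated for an arbitrary compact parameter set, but the gain depends
on the set only through its radius. For a ball, \eqref{bickel} shows that the
order $d^{-2}$ is correct. For a set with holes one expects to do much better. If
the covariance is known, one can: a hole of fixed size in every cell of a grid
gives a gain that is bounded below independently of $d$
(Proposition \ref{pr:holes}).

In this paper we show that this expectation fails in the model \eqref{model}.
Suppose that the set fills a fraction $\rho>1/2$ of every cell of a grid of mesh
$L$, and that $a^*-\lambda_*\ge T(p,\rho)L^2$. Theorem \ref{th:main} states that
no estimator then gains more than order $d^{-2}$. No periodicity or smoothness of
the set is required. At density exactly $1/2$ the statement is false, however
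large $a^*$ is. Density is nevertheless not necessary: Theorem \ref{th:count}
gives the same bound when all coordinates of $\theta/L$ are known to have the form
$j\pm1/n$ with integers $j$ and $n$. The invariance argument of \cite{MaSt} does
not apply here, because these sets need not contain large balls and the
covariances that we use stay in a compact range. We know of no earlier bound of
this kind.

The proof constructs an improper prior for $\theta$ and the covariance matrix,
carried by the given set, under which the marginal density of $Y$ is exactly
constant. This resembles a control problem for the heat equation with a
nonnegative source. For sources of either sign, any positive density in the cells
suffices for null controllability, as shown by Egidi and Veseli\'c \cite{EgVe} and
by Wang, Wang, Zhang and Zhang \cite{WWZZ} using Kovrijkine's form \cite{Ko} of the
Logvinenko--Sereda inequality. Results for nonnegative controls, such as
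\cite{PiZu}, steer the solution to a state already known to be produced by a
positive control, and that is the point at issue here. We use instead a one-sided
Logvinenko--Sereda inequality, which is where the density $1/2$ enters. We borrow
the good cubes from \cite{Ko}, the duality argument from control theory, and the
choice of a dominant frequency from the Wiman--Valiron method \cite{Hay}.

Section \ref{sec:low} contains the lower bound for the risk. In
Section \ref{sec:imp} we construct estimators which show that its conditions and
its constant are sharp. Section \ref{sec:count} treats the countable set. The
prior used in Section \ref{sec:low} is constructed in the Appendix.

\section{The lower bound for the estimate risk}\label{sec:low}

Let $p\ge1$ and $0<\lambda_*\le a^*$. Denote by $\mathcal P$ the class of laws of
$\xi$ in \eqref{model} that satisfy the two conditions of \cite{Pc1}:

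\medskip
$(\mathbf C_1)$\quad $\lambda_{\min}(\mathcal D(\mathcal G))\ge\lambda_*$ a.s.;

\smallskip
$(\mathbf C_2)$\quad $\E\,\lambda_{\max}(\mathcal D(\mathcal G))\le a^*$.

\medskip\noindent
An estimator $\tilde\theta$ is any Borel function of $Y$ with values in $\R^p$. It
may depend on the parameter set and on $\lambda_*,a^*$. The difference of risks
and the best uniform gain on a set $\Theta$ are
\begin{gather*}
\Delta(\theta,P)=\E_{\theta,P}|\tilde\theta-\theta|^2-\E_{\theta,P}|Y-\theta|^2,\\
G(\Theta)=\sup_{\tilde\theta}\ \inf_{\theta\in\Theta,\,P\in\mathcal P}
\big(-\Delta(\theta,P)\big).
\end{gather*}
We write $\Theta_d=\{\theta\in\Theta:|\theta|\le d\}$. The cubes $L(j+[0,1]^p)$,
$j\in\Z^p$, are called cells. Our condition on the parameter set is the following.

\medskip
$(\mathbf C_3)$\quad $\Theta$ is closed, and
$\operatorname{vol}(\Theta\cap Q)\ge\rho L^p$ for every cell $Q$.

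\begin{theorem}\label{th:main}
For every $p\ge1$ and $\rho\in(1/2,1]$ there is a constant $T=T(p,\rho)$ with the
following property. If $\Theta$ satisfies $(\mathbf C_3)$ and
$a^*\ge\lambda_*+TL^2$, then
\begin{equation}\label{main}
4j_p^2\lambda_*^2\le\liminf_{d\to\infty}d^2G(\Theta_d)
\le\limsup_{d\to\infty}d^2G(\Theta_d)\le4j_p^2(\lambda_*+TL^2)^2 .
\end{equation}
In particular, $G(\Theta)=0$. If moreover $p\le2$, then $Y$ is admissible on
$\Theta\times\mathcal P$. These statements remain true when $\mathcal P$ is
replaced by the class of Gaussian laws $\mathcal N_p(0,D)$ with
$\lambda_*I_p\le D\le(\lambda_*+TL^2)I_p$.
\end{theorem}

\begin{proof}
The first inequality in \eqref{main} follows from Proposition \ref{pr:ball} below.
For the other assertions, let $\varphi_D$ be the density of $\mathcal N_p(0,D)$. We
call a positive measure $\pi$ on $\Theta\times\{D:\lambda_*I_p\le D\le bI_p\}$ a
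\emph{flat prior with bound $b$} if, for every polynomial $q$ of degree at most two
in the entries of $D$, the integral
\begin{equation}\label{flat}
\int q(D)\,\varphi_D(y-\theta)\,\pi(d\theta,dD)
\end{equation}
does not depend on $y\in\R^p$, and equals $1$ for $q=1$.

\begin{lemma}\label{le:flat}
For $\rho>1/2$ there is $T=T(p,\rho)$ such that every set satisfying
$(\mathbf C_3)$ carries a flat prior with bound $b=\lambda_*+TL^2$.
\end{lemma}

This lemma is the main step, and it is proved in the Appendix. From now on we use
only the existence of a flat prior with bound $b\le a^*$.

\emph{Posterior moments.} Let $\E_y$ be the expectation under the probability
measure $\varphi_D(y-\theta)\pi(d\theta,dD)$, and put $\xi=y-\theta$. The case
$q=1$ shows that $\pi\{|\theta-y|\le1\}$ is bounded in $y$. Hence each moment
$\E_y|\xi|^k$ is bounded in $y$, and \eqref{flat} can be differentiated under the
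integral sign. The identities
\[
x\varphi_D(x)=-D\nabla\varphi_D(x),\qquad
xx'\varphi_D(x)=D\varphi_D(x)+D\nabla^2\varphi_D(x)D
\]
then give
\begin{equation}\label{mom}
\E_y\xi=0,\qquad \E_y\xi\xi'=\E_yD=:\Sigma\le bI_p,
\end{equation}
where $\Sigma$ does not depend on $y$.

\emph{The Bayes gain.} Let $w\ge0$ be a Lipschitz function with compact support and
$\int w^2d\pi>0$. Put
\[
m(y)=\E_yw^2(\theta),\qquad J(y)=\E_y\,\xi\,w^2(\theta).
\]
For an estimator $Y-f(Y)$ with bounded risk, and with $P=\mathcal N_p(0,D)$,
\begin{equation}\label{bayes}
-\int\Delta\,w^2\,d\pi=\int\big(2f'J-|f|^2m\big)\,dy\le\int\frac{|J|^2}{m}\,dy .
\end{equation}
Let $\bar\theta$ be an independent copy of $\theta$ under $\E_y$. By \eqref{mom},
$J=\frac12\E_y(\bar\theta-\theta)(w^2(\theta)-w^2(\bar\theta))$. Factoring the
difference of squares and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{cs}
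|J|^2/m\le\E_y|\theta-\bar\theta|^2\big(w(\theta)-w(\bar\theta)\big)^2 .
\end{equation}

\emph{The last inequality in \eqref{main}.} Let $w_0\ge0$ be the first Dirichlet
eigenfunction of the unit ball, extended by zero, with $\int w_0^2=1$. Take
$w(\theta)=w_0(\theta/d)$. By \eqref{cs}, $d^2|J|^2/m$ is bounded in $y$ and $d$.
Fix $x$ with $|x|<1$ and let $y=xd$. Taylor's formula for $w_0^2$ and \eqref{mom}
give
\[
m(y)\to w_0^2(x),\qquad d\cdot J(y)\to-2w_0(x)\Sigma\nabla w_0(x),
\]
so that $d^2|J|^2/m\to4|\Sigma\nabla w_0(x)|^2$. The shell
$d\le|y|\le(1+\varepsilon)d$ contributes $O(\varepsilon d^{p-2})$ to the right side
of \eqref{bayes}. Beyond the shell we use $|J|^2/m\le\E_y|\xi|^2w^2(\theta)$. The
integral of this function over $|y|>(1+\varepsilon)d$ is at most
\[
\int w^2d\pi\cdot\sup_D\int_{|x|>\varepsilon d}|x|^2\varphi_D(x)\,dx=o(d^{p-2}).
\]
By Fatou's lemma, $\int w^2d\pi=\int m\,dy\ge(1-o(1))d^p$. Since the measure
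$w^2\pi$ charges only $\theta\in\Theta_d$, \eqref{bayes} and dominated convergence
yield
\[
\limsup_{d\to\infty}d^2G(\Theta_d)\le4b^2\int|\nabla w_0|^2=4b^2j_p^2 .
\]

\emph{Admissibility.} We use Blyth's method \cite{Bl}. Let $p\le2$ and
\[
w_n(\theta)=\min\{1,\ (\log(n/|\theta|))_+/\log n\},
\]
with corresponding functions $m_n,J_n$. Put $S=|y-\theta|+|y-\bar\theta|$. On the
segment $[\theta,\bar\theta]$ the Lipschitz constant of $w_n$ is at most
$C(1+S)/((1+|y|)\log n)$, and it is zero if $S<|y|-n$. By \eqref{cs} and the moment
bounds,
\[
\int\frac{|J_n|^2}{m_n}\,dy\le\frac C{\log^2n}
\int\frac{\E_y(1+S)^6\mathbf 1_{\{S\ge|y|-n\}}}{(1+|y|)^2}\,dy
=O\Big(\frac1{\log n}\Big).
\]
Suppose that $\Delta\le0$ everywhere. The equality in \eqref{bayes} and the
Cauchy--Schwarz inequality give $\int|f|^2m_n\le4\int|J_n|^2/m_n\to0$. As
$m_n\uparrow1$, we conclude that $f=0$ a.e.
\end{proof}

\begin{corollary}\label{co:pch}
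Let $p\ge2$. Under the conditions of Theorem \ref{th:main}, the gain guaranteed
for the estimator \eqref{pch} is optimal up to a constant factor:
\[
\limsup_{d\to\infty}\frac{G(\Theta_d)}{[(p-1)\lambda_*\gamma_p]^2}
\le\Big(\frac{2j_p}{p-1}\Big)^2\Big(1+\frac{TL^2}{\lambda_*}\Big)^2 .
\]
\end{corollary}

This follows from $d\gamma_p\to1$. The first factor on the right tends to $1$ as
$p\to\infty$, because $j_p\sim p/2$. For fixed $p$ and $\rho$, the second tends to
$1$ as $L\to0$.

\begin{remark}
Under the loss $|\tilde\theta-\theta|^2/\tr D$ the estimator $Y$ has constant risk.
For the Gaussian class in Theorem \ref{th:main}, the equality $G(\Theta)=0$ says
that $Y$ is minimax on $\Theta$ under this loss.
\end{remark}

\section{Improved estimation on restricted sets}\label{sec:imp}

In this section we test the three quantities in Theorem \ref{th:main}: the density
$1/2$, the order $L^2$ and the constant $4j_p^2$. For a bounded Lipschitz map
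$f:\R^p\to\R^p$, Stein's identity \cite{St}, applied conditionally on $\mathcal G$,
shows that the estimator $Y-f(Y)$ satisfies
\begin{equation}\label{stein}
-\Delta(\theta,P)=\E\big[2\tr\big(\mathcal D(\mathcal G)\nabla f(Y)\big)-|f(Y)|^2\big].
\end{equation}

\begin{proposition}\label{pr:half}
Let $\omega=2\pi/L$. The set $\Theta=\{\theta:\cos\omega\theta_1\ge0\}$ satisfies
$(\mathbf C_3)$ with $\rho=1/2$, and for all $a^*\ge\lambda_*$
\[
G(\Theta)\ge\tfrac18\,\omega^2\lambda_*^2\,e^{-4\omega^2a^*}.
\]
\end{proposition}

\begin{proof}
By scaling we may take $\omega=1$. Let
$f(y)=\varepsilon(\sin y_1-\frac14\sin2y_1,0,\dots,0)'$, and let $s$ be the $(1,1)$
entry of $\mathcal D(\mathcal G)$. For $x=\cos\theta_1\in[0,1]$,
\[
\E(\partial_1f_1(Y)|\mathcal G)
=\varepsilon\big(e^{-s/2}x-\tfrac12e^{-2s}(2x^2-1)\big)
\ge\varepsilon e^{-2s}\big(x-x^2+\tfrac12\big)\ge\tfrac12\varepsilon e^{-2s}.
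\]
By \eqref{stein} and Jensen's inequality,
$-\Delta\ge\varepsilon\lambda_*e^{-2a^*}-2\varepsilon^2$. Take
$\varepsilon=\lambda_*e^{-2a^*}/4$.
\end{proof}

\begin{proposition}\label{pr:holes}
Suppose that each cell $Q$ contains a point $x_Q$ at distance at least $\beta L$
from $\Theta$, where $\beta>0$. There is $c=c(p,\beta)>0$ such that $G(\Theta)>0$
whenever $a^*-\lambda_*\le c\min(L^2,\lambda_*)$.
\end{proposition}

\begin{proof}
Take $L=1$. Let $\psi$ be a smooth probability density supported in $\{|x|<\beta\}$,
and set
\[
v(x)=\sum_Q\int_Q\int_0^1(x_Q-z)\,\psi\big(x-z-s(x_Q-z)\big)\,ds\,dz .
\]
Then $\dv v=1-\sum_Q\psi(\cdot-x_Q)$, which equals $1$ on $\Theta$. The field $v$
and its derivatives of order at most two are bounded by a constant $C=C(p,\beta)$.
Convolve $v$ with a sufficiently concentrated Schwartz kernel of integral one whose
Fourier transform has compact support. We obtain a field $\tilde v$ with bounds of
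the same kind and with $\dv\tilde v\ge1/2$ on $\Theta$. Multiplying the Fourier
transform of the kernel by $e^{\lambda_*|k|^2/2}$, we get a bounded Lipschitz field
$f$ such that $f*\varphi_{\lambda_*I_p}=\tilde v$.

Put $\mu=a^*-\lambda_*$ and $B=\mathcal D(\mathcal G)-\lambda_*I_p\ge0$, and let
$\zeta$ be conditionally $\mathcal N_p(0,B)$. Since $\E|\zeta|^2=\E\tr B\le p\mu$,
for $\theta\in\Theta$ we have
\[
\E\tr\big(\mathcal D(\mathcal G)\nabla f(Y)\big)
=\E\tr\big((\lambda_*I_p+B)\nabla\tilde v(\theta+\zeta)\big)
\ge\lambda_*\big(\tfrac12-C\sqrt\mu\big)-C\mu .
\]
If $c$ is small, this is at least $\lambda_*/4$. By \eqref{stein}, the estimator
$Y-\varepsilon f(Y)$ has a positive uniform gain for small $\varepsilon>0$.
\end{proof}

\begin{corollary}
Let $L^2\le\lambda_*$, and let $\Theta$ satisfy both $(\mathbf C_3)$ with $\rho>1/2$
and the condition on holes in Proposition \ref{pr:holes}. As $d\to\infty$, the gain
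$G(\Theta_d)$ stays bounded away from zero if $a^*-\lambda_*\le cL^2$, and has order
$d^{-2}$ if $a^*-\lambda_*\ge TL^2$.
\end{corollary}

Finally we check that the eigenfunction construction of \cite{BeLe,Bi}, suitably
truncated, keeps its gain over the whole class $\mathcal P$.

\begin{proposition}\label{pr:ball}
For all $p\ge1$ and $a^*\ge\lambda_*$,
\[
\liminf_{d\to\infty}d^2G(\{|\theta|\le d\})\ge4j_p^2\lambda_*^2 .
\]
\end{proposition}

\begin{proof}
Regard $w_0$ as a function of the radius $r$. By the product formula for the Bessel
function, it is proportional to $\prod_k(1-r^2/r_k^2)$ with $r_k\ge1$. Hence
$h=-2\,d(\log w_0)/dr$ increases from $0$ on $[0,1)$. Fix $\tau\in(0,1)$ and put
$f(x)=h(\min(|x|,\tau))\,x/|x|$. This map is bounded and Lipschitz, and
$\nabla f$ is symmetric and nonnegative definite. The bounded function
$W=2\dv f-|f|^2$ equals $4j_p^2$ on $\{|x|<\tau\}$, by the eigenvalue equation.

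Let $R=d/\tau^2$. By \eqref{stein} and $(\mathbf C_1)$, the estimator
$Y-(\lambda_*/R)f(Y/R)$ satisfies $-\Delta\ge\lambda_*^2R^{-2}\,\E W(Y/R)$. For
$|\theta|\le d$, the probability that $|Y|\ge\tau R$ is at most
$pa^*R^{-2}(\tau-\tau^2)^{-2}$. So the lower limit is at least
$4j_p^2\lambda_*^2\tau^4$, and we let $\tau\to1$.
\end{proof}

\section{Estimation on a countable set}\label{sec:count}

The lattice $L\Z^p$ lies in the set of Proposition \ref{pr:half}, so it admits a
positive uniform gain for every $a^*$. We now show that this gain can be destroyed
by adding convergent sequences to the lattice. Let
\[
K=\{j\pm1/n:\ j\in\Z,\ n=1,2,\dots\}.
\]
This set is closed and countable. Proposition \ref{pr:holes} applies to $(LK)^p$
with $\beta=1/12$, so a positive uniform gain exists if $a^*-\lambda_*$ is small.

\begin{theorem}\label{th:count}
There is an absolute constant $T$ such that, for every $p\ge1$, $L>0$ and
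$a^*\ge\lambda_*+TL^2$, all conclusions of Theorem \ref{th:main} hold for
$\Theta=(LK)^p$. For $p\ge2$ so does the conclusion of Corollary \ref{co:pch}.
\end{theorem}

\begin{proof}
It suffices to construct a flat prior with bound $\lambda_*+TL^2$. A product of
one-dimensional flat priors is a flat prior carried by diagonal matrices. We may
therefore take $p=1$ and, by scaling, $L=1$. In this proof $c,C$ are positive
absolute constants, and $t\ge1$ is chosen at the end.

On the compact space $X=(K/\Z)\times[0,t+2]$ consider the finite sums
\[
u(\theta,s)=\re\sum_{k\ge1}q_k(s)e^{-k^2s}e^{2\pi ik\theta},
\]
where the $q_k$ are complex polynomials of degree at most two. We shall prove that
no such sum is negative everywhere on $X$. By the Hahn--Banach theorem, some
probability measure on $X$ then annihilates all of them. Extend this measure
periodically in $\theta$ and put $D=\lambda_*+s/(2\pi^2)$. The periodic function
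\eqref{flat} then has zero Fourier coefficients at all $k\ne0$. So we have a flat
prior, with $T=(t+2)/(2\pi^2)$.

\emph{The dominant frequency.} Let $a_k$ be the largest modulus of a coefficient of
$q_k$, and assume that not all $a_k$ vanish. Put $\gamma=19/10$, and let $N$
maximize $a_ke^{-tk^\gamma}$. Set $s_0=\frac\gamma2tN^{-1/10}$. By Lagrange
interpolation, one of the points $s=s_0+lN^{-2}$, $l=0,1,2$, satisfies
$|q_N(s)|\ge ca_Nt^{-2}N^{-4}$. Fix this $s$, put $c_k=q_k(s)e^{-k^2s}$, and
normalize $u$ so that $|c_N|=1$. The inequality
\[
x^\gamma-1-\tfrac\gamma2(x^2-1)\le-c(x-1)^2,\qquad x\ge0,
\]
taken at $x=k/N$, and the choice of $N$ give
\[
|c_k|\le Ct^4N^4\exp\big(-ctN^{-1/10}(k-N)^2\big).
\]
Let $N_0$ be a large absolute constant. Put $m=0$ if $N<N_0$, and
$m=\lfloor N^{1/5}\rfloor$ otherwise. In both cases $|k-N|>m$ implies
$|k-N|\ge(N/N_0)^{1/5}$. Hence
\begin{equation}\label{tail1}
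\sum_{|k-N|>m}|c_k|\le Ct^4N^4\exp(-ctN^{3/10}).
\end{equation}

\emph{A point where the main part is positive.} Let
$v(\theta)=\sum_{|k-N|\le m}c_ke^{2\pi ik\theta}$. We claim that
\begin{equation}\label{pos1}
\max_{\theta\in K}\re v(\theta)\ge c\exp(-CN^{3/10}).
\end{equation}
If $m=0$, one of the points $0$, $1/(2N)$, $\pm1/(4N)$ gives $\re v\ge1/\sqrt2$.

Let $N\ge N_0$. Write $v(\theta)=e^{2\pi i(N-m)\theta}g(e^{2\pi i\theta})$, where
$g$ is a polynomial of degree at most $2m$ with $\max_{|\zeta|=1}|g(\zeta)|\ge1$. Put
$h=N^{-1/2}/20$. There is $\theta_0\in[0,h]$ such that $e^{2\pi i\theta_0}$ is at
distance at least $ch/m$ from every zero of $g$. Comparing the linear factors of $g$
at this point and at a point of maximal modulus, we find
\[
|v(\theta_0)|\ge(1+Cm/h)^{-2m}\ge\exp(-CN^{3/10}).
\]
Since $h/m\ge cN^{-7/10}$ and $N_0$ is large, the distance to the zeros is at least
$ch/(2m)$ for all $\theta\in I=[\theta_0,\theta_0+2/N]$. There the logarithmic
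derivative of $g$ has modulus at most $Cm^2/h\le CN^{9/10}$. Therefore
\[
v(\theta)=v(\theta_0)\,e^{2\pi iN(\theta-\theta_0)}\big(1+O(N^{-1/10})\big),
\qquad\theta\in I .
\]
The interval $I$ lies in $[0,2h]$, where the gaps of $K$ have length at most
$8h^2=1/(50N)$. So $\re v\ge|v(\theta_0)|/2$ at some point of $K\cap I$, and
\eqref{pos1} follows.

For a large absolute constant $t$, the right side of \eqref{tail1} is smaller than
that of \eqref{pos1} for all $N\ge1$. Then $u$ is positive at some point of $X$.
\end{proof}

\section{Conclusions}

Pchelintsev's gain uses nothing about the parameter set except its radius. Once the
uncertainty $a^*-\lambda_*$ exceeds a constant times the squared mesh, this loses
only a constant factor as $d\to\infty$, both on every set of cell density
$\rho>1/2$ and on the countable set $(LK)^p$. On some sets of density $1/2$ the loss
is unbounded for every $a^*$.

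We have not tried to make $T$ small. For $p\ge2$ our priors use covariance matrices
that are not multiples of the identity, so the theorems say nothing about an unknown
scalar variance in those dimensions. They also concern estimators based on $Y$
alone, without separate data on the covariance.

\section{Appendix}

Below $\|\cdot\|$ is the norm of $L^1(\R^p)$, and $|A|$ is the operator norm of a
matrix. The spectrum of a function is the support of its Fourier transform
$\int e^{-ik'x}g(x)\,dx$. We use Bernstein's inequality: if the spectrum of
$g\in L^1$ lies in $\{|k|\le r\}$, then $\|\partial_eg\|\le r\|g\|$ for every unit
vector $e$. By scaling it suffices to prove Lemma \ref{le:flat} for $L=1$, with $T$
independent of $\lambda_*$. So we assume $(\mathbf C_3)$ with $L=1$ and
$\rho=1/2+\varepsilon$, $\varepsilon>0$.

\subsection{A one-sided Logvinenko--Sereda inequality}

\begin{lemma}\label{le:band}
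There are $\eta\in(0,1)$ and $C$, depending only on $p$ and $\rho$, with the
following property. If $z\in\R^p\setminus\{0\}$ and $F$ is a Schwartz function with
spectrum in $\{|k-z|\le\eta|z|\}$, then
\[
\int_\Theta(\re F)_+\ge e^{-C(1+|z|)}\|F\| .
\]
\end{lemma}

\begin{proof}
Condition $(\mathbf C_3)$ also holds for any integer mesh. Take
$h=\lceil1/(\eta|z|)\rceil$ as the new unit of length, and let
$b=\eta|z|h\in[1,1+|z|]$. In the new coordinates $F(x)=e^{iz'x}g(x)$, where
$|z|=b/\eta$ and $g$ has spectrum in $\{|k|\le b\}$. We must prove the inequality
with a factor $e^{-Cb}$. Assume that $g\ne0$. The letter $C_1$ denotes constants
that depend only on $p$.

\emph{Good cells.} The function $g$ is entire. Let $R=3\sqrt p$, and let $S_Q$ be the
maximum of $|g|$ on the complex polydisc of radius $R$ about the centre of the cell
$Q$. For every $x\in Q$,
\[
S_Q\le\sum_\alpha(R+1)^{|\alpha|}|\partial^\alpha g(x)|/\alpha!\,.
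\]
Integrating over $Q$ and using Bernstein's inequality, we get
$\sum_QS_Q\le e^{p(R+1)b}\|g\|$. Call $Q$ good if
$S_Q\le2e^{p(R+1)b}\int_Q|g|$. The good cells carry at least half of $\|g\|$.

Fix a good cell and put $V=\log(S_Q/|g|)$. On the polydisc this function is
nonnegative and superharmonic in each variable, and $V\le C_1b$ at some point of $Q$.
A nonnegative superharmonic function $v$ on the disc $\{|\zeta|<3\}$ satisfies
\[
\int_{-1/2}^{1/2}v(x)\,dx\le C_1v(x_0),\qquad x_0\in[-1/2,1/2].
\]
Indeed, by the Riesz decomposition it is enough to check this for positive harmonic
functions and for Green functions. Harnack's inequality covers the former, and also
Green functions with pole outside $\{|\zeta|\le2\}$. For the other poles the left
side is bounded above and $v(x_0)$ is bounded below. Applying this inequality to one
coordinate after another, we obtain
\begin{equation}\label{logint}
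\int_QV\le C_1b .
\end{equation}

\emph{The phase on a chord.} Let $I$ be a chord of $Q$ parallel to $z$ on which
$g\not\equiv0$. Take $x\in I$ with $g(x)\ne0$, and put $g_0(s)=g(x+sz/|z|)$. Then
$|g_0|\le S_Q$ for complex $|s|\le2\sqrt p$, while $I$ corresponds to real $s$ with
$|s|\le\sqrt p$. By Jensen's formula, $g$ has at most $V(x)/\log2$ zeros on $I$.
Between them choose a smooth argument $\psi$ of $g$. Jensen's formula for
\[
\tfrac12\big(e^{i\alpha}g_0(s)+e^{-i\alpha}\overline{g_0(\bar s)}\big)
\]
shows that $\cos(\alpha+\psi)$ has at most
$(V(x)-\log|\cos(\alpha+\psi(x))|)/\log2$ zeros on $I$. The integral of the number of
these zeros over $\alpha\in[0,\pi]$ equals $\int_I|d\psi/ds|$. Hence
\[
\int_I|d\psi/ds|\le C_1(1+V(x)).
\]
Now let
\[
\omega(\phi)=\mathbf 1_{\{\cos\phi\ge\sin(\pi\varepsilon/4)\}}
-\Big(\frac12-\frac\varepsilon4\Big).
\]
This periodic function has mean zero, so it has a primitive $\Omega$ with
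$|\Omega|\le2\pi$. The argument of $F$ along $I$ is $\Phi=z'x+|z|s+\psi$, and
\[
|z|\,\omega(\Phi)=\frac{d}{ds}\Omega(\Phi)-\omega(\Phi)\frac{d\psi}{ds}
\quad\text{a.e.}
\]
Integrating between the zeros of $g$, we find
\begin{equation}\label{chord}
\Big|\int_I\omega(\arg F)\Big|\le\frac{C_1}{|z|}\big(1+\inf_IV\big).
\end{equation}

\emph{Positivity on $\Theta$.} On chords shorter than $\sqrt\eta$ we use
$|\omega|\le1$. On the others we use \eqref{chord} and
$1+\inf_IV\le\eta^{-1/2}\int_I(1+V)$. By Fubini's theorem and \eqref{logint},
\[
\Big|\int_Q\omega(\arg F)\Big|\le C_1\sqrt\eta+\frac{C_1b}{\sqrt\eta\,|z|}
=2C_1\sqrt\eta .
\]
Choose $\eta$ so that this is at most $\varepsilon/4$. Then
$\re F\ge\sin(\pi\varepsilon/4)|F|$ on a subset of $Q$ of measure at least
$1/2-\varepsilon/2$. By \eqref{logint}, $V\le4C_1b/\varepsilon$ outside a set of
measure $\varepsilon/4$. Since $\Theta\cap Q$ has measure at least
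$1/2+\varepsilon$, both inequalities hold on a subset of $\Theta\cap Q$ of measure at
least $\varepsilon/4$. Thus
\[
\int_{\Theta\cap Q}(\re F)_+\ge\frac\varepsilon4\sin\frac{\pi\varepsilon}4\;
e^{-4C_1b/\varepsilon}S_Q\ge2e^{-Cb}\int_Q|F| .
\]
Summation over the good cells finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{le:flat}}

Take $\eta$ from Lemma \ref{le:band} and put
\[
\kappa=\frac1{24p},\qquad r=\frac{\eta^2\kappa}{1000p},\qquad
\Lambda=\frac r{\sqrt p}\,\Z^p .
\]
A large number $t=t(p,\rho)\ge1$ will be chosen below. The constants $c,C$ depend
only on $p$ and $\rho$, and not on $t$.

Let $n$ be the dimension of the space of polynomials of degree at most two on the
symmetric $p\times p$ matrices. Fix matrices $0\le E_l\le I_p$, $1\le l\le n$, such
that these polynomials are determined by their values at $E_1,\dots,E_n$. For
$z\in\Lambda$ with $|z|\ge\kappa$ define
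\[
A_l^z=\frac1{|z|}\Big(t\Big(2I_p-\frac{zz'}{|z|^2}\Big)+E_l\Big),
\qquad\text{and let}\qquad A_l^0=\frac{2t}\kappa I_p+E_l .
\]
All these matrices are positive definite, with norm at most $3t/\kappa$. Let $\nu$ be
the finite measure that puts mass $e^{-|z|}$ at each $A_l^z$, including $z=0$.

Consider test functions $U(x,A)$ that are polynomials of degree at most two in $A$,
whose coefficients are real Schwartz functions of $x$ with compact spectrum. Put
\[
u(\cdot,A)=U(\cdot,A)*\varphi_{2A},\qquad
\ell(U)=\frac1n\sum_{l=1}^n\int U(x,A_l^0)\,dx .
\]
We shall prove that, for some constant $C_t$,
\begin{equation}\label{obs}
\ell(U)\le C_t\int\!\!\int_\Theta u_+(\theta,A)\,d\theta\,\nu(dA).
\end{equation}

\emph{Step 1. Inequality \eqref{obs} implies the lemma.} Applied to $\pm U$, it shows
that $\ell(U)$ is a linear functional of $u\in L^1(d\theta|_\Theta\otimes\nu)$. By the
Hahn--Banach theorem, this functional extends to the whole space and remains dominated
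by the sublinear right side of \eqref{obs}. Hence there is a function $H$ with
$0\le H\le C_t$ such that
\[
\int\!\!\int_\Theta u\,H\,d\theta\,d\nu=\ell(U).
\]
Both sides are continuous in the $L^1$ norms of the coefficients of $U$. So the
identity extends to $U(x,A)=q(A)\varphi_{\lambda_*I_p}(y-x)$, for which it reads
\[
\int\!\!\int_\Theta q(A)\,\varphi_{\lambda_*I_p+2A}(y-\theta)\,H\,d\theta\,d\nu
=\frac1n\sum_{l=1}^nq(A_l^0).
\]
The image of $H\,d\theta\,d\nu$ under $D=\lambda_*I_p+2A$ is therefore a flat prior,
with $T=6t/\kappa$.

\emph{Step 2. Decomposition in frequency.} Fix a real, smooth, even function $\chi$
supported in $(-1,1)^p$ whose integer translates sum to one. For $k\in\Lambda$ let
$\Pi_k$ be the Fourier multiplier $\chi(\sqrt p\,(\cdot-k)/r)$. It is supported in the
ball of radius $r$ about $k$, and its norm on $L^1$ is at most $C$. Put
\[
a_k=\sum_{l=1}^n\|\Pi_kU(\cdot,E_l)\|,\qquad
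M=\max_{k\in\Lambda}a_ke^{-2t|k|},
\]
and let the maximum be attained at $z$. By interpolation,
\begin{equation}\label{int1}
\|\Pi_kU(\cdot,A)\|\le Ct^2a_k\qquad\text{if }|A|\le3t/\kappa .
\end{equation}
Only $\Pi_0$ is nonzero at frequency zero, so $\ell(U)\le Ct^2a_0\le Ct^2M$. It thus
suffices to bound the double integral in \eqref{obs} below by a positive multiple of
$M$, and we may assume that $\ell(U)\ge0$.

We need one more estimate. If $g$ has spectrum in the ball of radius $r$ about $k$,
then
\begin{equation}\label{mult}
e^{-k'Ak-\delta}\|g\|\le\|g*\varphi_{2A}\|\le e^{-k'Ak+\delta}\|g\|,
\qquad\delta=|A|(2r|k|+pr^2).
\end{equation}
Indeed, at frequency $k+\omega$ the convolution multiplies by
$e^{-k'Ak}\exp(-2k'A\omega-\omega'A\omega)$. By Bernstein's inequality, the multiplier
$2k'A\omega+\omega'A\omega$ has norm at most $\delta$ on the $L^1$ functions with
spectrum in $\{|\omega|\le r\}$. Its exponential and the inverse of that exponential
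have norm at most $e^\delta$.

\emph{Step 3. The case $N=|z|\ge\kappa$.} Let $e=z/N$ and
$s(k)=\min(|k-z|,|k+z|)$, and let $k_\perp$ be the component of $k$ orthogonal to $e$.
The matrices $A_l^z$ were chosen for the sake of the relation
\begin{equation}\label{tangent}
\frac{k'(2I_p-ee')k}N+N-2|k|=\frac{(|k|-N)^2+|k_\perp|^2}N\ge\frac{s(k)^2}{3N}.
\end{equation}
It will make the frequencies near $\pm z$ dominate all the others.

The polynomial $E\mapsto\Pi_zU(\cdot,(t(2I_p-ee')+E)/N)$ takes the value
$\Pi_zU(\cdot,E_m)$ at a matrix of norm at most $N+2t$. Interpolating it at
$E_1,\dots,E_n$, we find an index $l$ with
\[
\|\Pi_zU(\cdot,A_l^z)\|\ge c(t+N)^{-2}a_z .
\]
Fix this $l$, and write $u=u(\cdot,A_l^z)$ and $u_k=\Pi_ku$. As $|A_l^z|\le3t/N$, in
\eqref{mult} we have $\delta\le9tr+6trs(k)/N$. Since $z'A_l^zz\le tN+N$ and
$9r\le\eta^2N/64$, it follows that
\begin{equation}\label{mainterm}
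\|u_z\|\ge cMe^{tN}(t+N)^{-2}e^{-N-t\eta^2N/64}.
\end{equation}
If $s(k)>\eta N/2$, the choice of $r$ gives $\delta\le ts(k)^2/(12N)$. By
\eqref{int1}--\eqref{tangent} and $a_k\le Me^{2t|k|}$,
\[
\|u_k\|\le Ct^2Me^{tN}e^{-ts(k)^2/(4N)}.
\]
For such $k$ we have $s(k)^2/(4N)\ge\eta^2N/32+\eta s(k)/16$, and therefore
\begin{equation}\label{tail2}
\sum_{s(k)>\eta N/2}\|u_k\|\le Ct^2Me^{tN}e^{-t\eta^2N/32}.
\end{equation}
The remaining terms of $u$ sum to $2\re F$, where $F=\sum_{|k-z|\le\eta N/2}u_k$. The
spectrum of $F$ lies within distance $\eta N$ of $z$. Also $\Pi_zF=u_z$, so that
$\|F\|\ge c\|u_z\|$. Lemma \ref{le:band}, \eqref{mainterm} and \eqref{tail2} give
\[
\int_\Theta u_+\ge Me^{tN(1-\eta^2/64)}
\Big(c(t+N)^{-2}e^{-CN}-Ct^2e^{-t\eta^2N/64}\Big).
\]
If $t$ is large, the right side is at least $Me^N$ for every $N\ge\kappa$. Since
$\nu\{A_l^z\}\ge e^{-N}$, the double integral in \eqref{obs} is at least $M$.

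\emph{Step 4. The case $|z|<\kappa$.} Let
$v_l=\sum_{|k|\le2\kappa}\Pi_ku(\cdot,A_l^0)$. These functions are real and have
spectrum in $\{|k|\le3\kappa\}$. Moreover $\sum_l\int v_l=n\ell(U)\ge0$, so
\[
\sum_l\int(v_l)_+\ge\frac12\sum_l\|v_l\| .
\]
For $g\ge0$ and a cell $Q$, the Poincar\'e inequality and $(\mathbf C_3)$ give
\[
\int_{\Theta\cap Q}g\ge\frac12\int_Qg-\sum_{i=1}^p\int_Q|\partial_ig| .
\]
Apply this to $g=(v_l)_+$, sum over $Q$ and $l$, and use Bernstein's inequality. We get
\begin{equation}\label{lowpos}
\sum_l\int_\Theta(v_l)_+\ge\Big(\frac14-3p\kappa\Big)\sum_l\|v_l\|
=\frac18\sum_l\|v_l\| .
\end{equation}
As in Step 3, $\|\Pi_zU(\cdot,A_l^0)\|\ge ct^{-2}a_z$ for some $l$. We have
$\Pi_zv_l=\Pi_zu(\cdot,A_l^0)$ and $z'A_l^0z\le2t|z|+1$. So \eqref{mult} gives
$\|v_l\|\ge ct^{-2}e^{-9tr}M$ for this $l$. On the other hand, for every $l$ and
$|k|>2\kappa$,
\[
\|\Pi_ku(\cdot,A_l^0)\|\le Ct^2M
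\exp\Big(2t|k|-\frac{2t|k|^2}\kappa+\frac{9tr|k|}\kappa\Big)\le Ct^2Me^{-t|k|}.
\]
Together with \eqref{lowpos}, these bounds yield
\[
\sum_l\int_\Theta u_+(\theta,A_l^0)\,d\theta
\ge M\big(ct^{-2}e^{-9tr}-Ct^2e^{-t\kappa}\big).
\]
Since $9r<\kappa$, the bracket is positive for large $t$. We fix $t$ large enough for
this and for Step 3. Then \eqref{obs} holds in both cases, and Lemma \ref{le:flat} is
proved. \qed

\end{document}
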